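# Non-Interactive Verifiable Differential Privacy from Public Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Protocols for verifiable differential privacy (DP) usually stop a curator from choosing its own noise by having a verifier toss coins after the curator has committed. We remove this step. The only trusted randomness is a public string, fixed in advance and independent of the data. The curator reads it, picks all of its own coins, and publishes one message.

Assuming commitments and non-interactive zero-knowledge proofs, we give such a protocol for the Gaussian mechanism in any dimension $d$. For $\epsilon,\lambda\in(0,1]$ and inverse-polynomial $\delta\le 1/(2d)$, it runs in polynomial time and is computationally $(\epsilon,\delta)$-DP. A cheating curator can raise the probability of an event by at most a factor $e^\lambda$, plus $\delta$. For a query of $\ell_2$-sensitivity $\Delta$, the noise per coordinate is $O(\Delta\log^{3/2}(1/\delta)/(\epsilon\lambda))$. For small $\lambda$ and $\delta$, this is optimal in our model up to a factor $O(\sqrt{\log(1/\delta)})$.

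The main tool is unconditional. We give an algorithm that uses shared randomness to sample within distance $\delta$ of $N(x,I_d)$ in time $\mathrm{poly}(d/\delta)$. It returns the *same* point on inputs $x$ and $x'$ except with probability $O(\|x-x'\|)+\delta$.

## 1 Introduction

Official statistics outlive the occasion on which they are computed. A census table may be challenged years later, by someone who took no part in producing it. If the table was protected with DP, the publisher can attribute any distortion to noise that it is obliged to keep secret.

Biswas and Cormode [BC22] proposed verifiable DP to take this excuse away. Their curator commits to private coins, tosses public coins with a verifier, and proves that the noise came from the combination. The guarantee depends on the order of events, so a later reader must trust that the coin toss was honest and followed the commitment.

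Deriving the public coins from a hash of the commitment does not help. The curator can try many commitments and publish the outcome it likes best, an attack known as *grinding*. This raises our question: *can noise be verified when the curator sees all public randomness first and then chooses all private randomness itself?*

The requirements appear to conflict. To defeat grinding, the output must be almost determined by the data and the public string. Yet it must remain private against an observer who knows that string. Our contributions are as follows.

1. We define non-interactive verifiable DP, for datasets that are independent of the public string (Section 3).

2. We realise the Gaussian mechanism in this model, assuming commitments and non-interactive zero knowledge (Theorem 4.7). The running time is polynomial in $d$ and $1/\delta$. With probability at least $e^{-\lambda}-\delta$, the curator has exactly one admissible output. For $\delta\le1/(2d)$, the noise exceeds that of the ordinary Gaussian mechanism by a factor $O(\log(1/\delta)/\lambda)$. Thus $d$ counting queries keep their $\sqrt d$ error growth, up to logarithms.

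3. We give a polynomial-time correlated sampler for Gaussians. Its disagreement probability is optimal up to a constant factor and an inverse-polynomial additive term (Theorem 4.6). Rounding schemes this stable are known to exist [KORW08], but efficient ones were left open in work on replicability [HIKLY24]. This result uses no cryptography.

4. We prove that, for small $\lambda$ and $\delta$, any protocol in our model needs Gaussian noise $\Omega(\Delta\log(1/\delta)/(\epsilon\lambda))$ for counting queries, whatever cryptography it uses (Theorem 5.1).

## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, and distance between distributions is total variation. The letters $C$ and $c$ denote absolute constants. Published vectors, including those of ideal mechanisms, are rounded to a fixed fine grid with polynomially many bits. Efficient adversaries are non-uniform and run in time polynomial in the security parameter $\kappa$.

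### 2.2 Privacy and Security Background

**Differential Privacy.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\Pr[T(\mathcal M(X))=1]\le e^\epsilon\Pr[T(\mathcal M(X'))=1]+\delta$$
for every test $T$ and all datasets $X,X'$ that differ in one row. It is computationally DP if this holds for efficient tests, up to a negligible term.

**Gaussian Mechanism.** A query $Q$ with values in $\mathbb R^d$ has sensitivity $\Delta$ if $\|Q(X)-Q(X')\|\le\Delta$ for all such pairs. For $d$ counting queries, $\Delta=\sqrt d$. We write $\mathcal M_\sigma(X)=Q(X)+N(0,\sigma^2I_d)$.

**Commitments and Proofs.** We use two primitives in the common reference string model. The first is a statistically binding, computationally hiding commitment [Nao91]. The second is an adaptively sound non-interactive zero-knowledge (NIZK) proof system for NP [FLS99].

**Gamma Tails.** By the Chernoff bound,
$$\Pr[\mathrm{Gamma}(a)\notin[a/2,2a]]\le2e^{-a/6},\qquad \Pr[\mathrm{Gamma}(a+\tfrac12)\notin[a/2,2a]]\le3e^{-a/6}.\tag{1}$$

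## 3 Security Model for Non-Interactive Verifiable DP

A setup algorithm samples a public string $\mathtt{pp}$. The dataset $X$ and the query are fixed independently of $\mathtt{pp}$. The curator reads $(\mathtt{pp},X)$ and publishes a commitment $\mathtt{com}$ to $X$, an output $y$ and a proof $\pi$. Anyone can then run the verifier on these values.

**Definition 1.** A protocol is *$(\epsilon,\delta,\lambda)$-verifiable for $\mathcal M$* if the following hold up to negligible terms.

1. **Completeness:** The verifier accepts an honest curator. The law of $y$ is within $\delta$ of $\mathcal M(X)$.

2. **Soundness:** Consider any efficient curator that commits to $X$, using randomness of its own choice. For every efficiently decidable set $A$,
$$\Pr[\text{the verifier accepts and }y\in A]\le e^\lambda\Pr[\mathcal M(X)\in A]+\delta.$$

3. **Privacy:** For an honest curator, $X\mapsto(\mathtt{pp},\mathtt{com},y,\pi)$ is computationally $(\epsilon,\delta)$-DP.

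As in [BC22], correctness is relative to the committed data, and the curator may decline to publish. Each client can check its own row by asking the curator for the opening. We do not assume that clients supply honest coins, or that the curator registered a key before $\mathtt{pp}$ was drawn.

Both soundness and privacy use the independence of $X$ and $\mathtt{pp}$. We claim neither for data chosen as a function of $\mathtt{pp}$.

## 4 Verifiable Gaussian Mechanism

Throughout this section $\beta=\delta/C$, for a sufficiently large constant $C$. We work in units where $\sigma=1$.

### 4.1 An Intuitive But Inefficient Protocol

The public string defines a race between candidate outputs. The curator may publish only a candidate that finishes close to the winner, and it uses private coins only when there is more than one.

Give each element $z$ of a countable set an independent unit-rate Poisson process $T_{z,1}<T_{z,2}<\cdots$. Call $(z,i)$ a *ticket* with *label* $z$. Let $w\ge0$ be a weight function with total $W\in(0,\infty)$, and put $p=w/W$.

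- The *score* of a ticket is $\ln(T_{z,i}/w(z))$. The *winner* is the ticket of least score.
- The *shortlist* $\Lambda_w$ consists of the tickets whose score exceeds the winner's by at most $\lambda$.
- The *selection rule* $P_w$ picks a shortlisted ticket with probability proportional to $e^{-\alpha\cdot\text{score}}$, where $\alpha=\ln(1/\beta)/\lambda$.

The race is the Poisson functional representation [LE18]. Softening its choice to obtain privacy is due to Liu, Chen, Özgür and Li [LCÖL24]. We add the cutoff at $\lambda$, which provides soundness.

**Lemma 4.1.** *Let $w,w'$ be weight functions.*

- *(a) The labels of the winner and of the selected ticket both have law $p$.*
- *(b) The expected number of tickets in $\Lambda_w$ with label in a set $A$ is $e^\lambda p(A)$. Also $\Pr[|\Lambda_w|=1]=e^{-\lambda}$.*
- *(c) Fix the tickets. Suppose $|\ln w(z)-\ln w'(z)|\le\tau$ for all labels in $\Lambda_w\cup\Lambda_{w'}$. Then for every $A$,*
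$$P_w(A)\le e^{2\alpha\tau}\big(P_{w'}(A)+\beta|\Lambda_w|\big)+\beta|\Lambda_{w'}|.$$
- *(d) The winners for $w$ and $w'$ differ with probability at most $\sum_z|w(z)-w'(z)|/W$.*

*Proof.* The times $WT_{z,i}/w(z)$ form a unit-rate Poisson process. Its labels are independent samples from $p$, independent of the times. This gives (a). If the first time is $t$, the number of other shortlisted tickets is Poisson with mean $(e^\lambda-1)t$. Averaging over $t\sim\mathrm{Exp}(1)$ gives (b).

For (c), extend both selection rules to $\Lambda_w\cup\Lambda_{w'}$. As for the exponential mechanism [MT07], the extended rules have likelihood ratio at most $e^{2\alpha\tau}$. Under $w$, a ticket outside $\Lambda_w$ has at most $e^{-\alpha\lambda}=\beta$ times the winner's mass. So the extension moves $P_w$ by at most $\beta|\Lambda_{w'}|$. Likewise it moves $P_{w'}$ by at most $\beta|\Lambda_w|$.

For (d), we use a standard calculation (see [AS19]). The label $z$ wins both races with probability
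$$\Big(\sum_{z'}\max\Big\{\frac{w(z')}{w(z)},\frac{w'(z')}{w'(z)}\Big\}\Big)^{-1}\ \ge\ \frac{\min\{w(z),w'(z)\}}{\sum_{z'}\max\{w(z'),w'(z')\}}.$$
Sum over $z$ and subtract from 1. ∎

This already handles any $(\epsilon_0,0)$-DP mechanism with finite range. Take $w(z)=\Pr[\mathcal M(X)=z]$. Part (b) gives soundness, and part (c) gives $(2\alpha\epsilon_0,O(\beta))$-DP whenever $2\alpha\epsilon_0\le1$.

The obstacle is running time. A $d$-dimensional Gaussian has exponentially many plausible outputs. Racing each coordinate separately is efficient, but the factors $e^\lambda$ multiply. Each coordinate then has a budget of $\lambda/d$, and the noise grows linearly in $d$. We need a single race over $\mathbb R^d$ whose leaders can be found quickly.

### 4.2 Extending To High Dimensions

We will list the candidates near $x$ by listing those near each half of $x$ and filtering the pairs. This fails for the Gaussian density itself. Its logarithm fluctuates by about $\sqrt d$, so the lists would have size $e^{\Omega(\sqrt d)}$.

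We therefore write the Gaussian as a public mixture of flatter densities. Their logarithms range over only $O(\log(d/\beta))$ at every scale, yet they are as insensitive to shifts as the Gaussian.

**Energies.** Let $a=\lceil6\ln(16d/\beta)\rceil$. Let $h\ge0$ be least such that $D=2a\cdot2^h\ge d$. Then
$$h+1\le a,\qquad 16\cdot2^he^{-a/6}\le\beta.\tag{2}$$
We pad inputs with zeros to dimension $D$ and discard the extra output coordinates.

Take a complete binary tree of height $h$ and assign $2a$ coordinates to each leaf. Each internal node $v$, with children $v0$ and $v1$, receives an independent public value $G_v\sim\mathrm{Gamma}(a+\frac12)$. For $e\in\mathbb R^D$, define
$$E_i=\tfrac12\|e_i\|^2\ \text{ at a leaf }i,\qquad E_v=\frac{(E_{v0}+E_{v1})^2}{4G_v},\qquad B_v=\frac{E_{v0}}{E_{v0}+E_{v1}}.$$
We call $E_v$ the *energy* and $B_v$ the *split* at $v$. Put $V(t)=t^a/a!$ and
$$Z_i=(2\pi)^a,\qquad c_v=\frac{(2a)!}{a!\,(4G_v)^a},\qquad Z_v=\frac{Z_{v0}Z_{v1}}{c_v},\qquad \varphi_v=\frac{e^{-E_v}}{Z_v}.$$

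**Lemma 4.2.**

- *(a) For every value of $G$, $\mathrm{vol}\{E_v\le t\}=Z_vV(t)$, and $\varphi_v$ is a probability density. Under $\varphi_v$, the energy $E_v$ is $\mathrm{Gamma}(a)$, the splits at and below $v$ are $\mathrm{Beta}(a,a)$, and all these variables are independent.*
- *(b) The average of $\varphi_{\rm root}$ over $G$ is the standard Gaussian density.*

*Proof.* For (a), we show by induction that the image of Lebesgue measure under $(E_v,\text{splits})$ is $Z_v\,dV$ times a product of $\mathrm{Beta}(a,a)$ laws. At a leaf, this is the formula for the volume of a ball.

At an internal node, let $S=E_{v0}+E_{v1}$. The change of variables $(E_{v0},E_{v1})\mapsto(S,B_v)$ takes $dV\otimes dV$ to $d\big(S^{2a}/(2a)!\big)\otimes\mathrm{Beta}(a,a)$. Since $S^{2a}/(2a)!=V(E_v)/c_v$, the claim follows.

For (b), note that $c_v=\Gamma(a+\frac12)/(\sqrt\pi\,G_v^a)$. A classical integral gives
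$$\mathbb E_{G_v}\big[c_ve^{-S^2/(4G_v)}\big]=\int_0^\infty\frac{e^{-g-S^2/(4g)}}{\sqrt{\pi g}}\,dg=e^{-S}.$$
Hence $\mathbb E_{G_v}\varphi_v=\varphi_{v0}\varphi_{v1}$. Apply this from the root downwards. ∎

Let $U$ be a public Haar-random orthogonal matrix. Define
$$H(e)=E_{\rm root}(Ue),\qquad \varphi(e)=\varphi_{\rm root}(Ue).$$
The next three lemmas are proved in Appendix A.

**Lemma 4.3 (Smoothness).** *Draw $G$ and $U$, and then $e\sim\varphi$. For every fixed $\omega\in\mathbb R^D$:*

- *(a) $\mathbb E\langle\nabla H(e),\omega\rangle^2\le C\|\omega\|^2$.*
- *(b) If $\|\omega\|\le\mu\le1/(8\sqrt a)$, then $\Pr\big[|H(e+\omega)-H(e)|>32\mu\sqrt a\big]\le\beta$.*

**The Codebook.** Let $\mathcal G$ be the event that every $G_v$ lies in $[a/2,2a]$. By (1) and (2), it fails with probability at most $\beta$. If it fails, the only admissible output is a failure symbol $\bot$. On $\mathcal G$ we have $c_v\le(2a)^a/(4G_v)^a\le1$.

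Set $K=(3^{h+1}2^a/\beta)^2$ and build random sets $\mathcal C_v$ as follows.

- At a leaf $i$, $\mathcal C_i$ is a Poisson process in $\mathbb R^{2a}$ of intensity $K/Z_i$.
- At an internal node, each pair in $\mathcal C_{v0}\times\mathcal C_{v1}$ enters $\mathcal C_v$ independently with probability $c_v/K$.

By induction, for every $F\ge0$,
$$\mathbb E\Big[\sum_{z\in\mathcal C_v}F(z)\ \Big|\ G\Big]=\frac K{Z_v}\int F.\tag{3}$$
The codebook is $\mathcal C=U^{-1}\mathcal C_{\rm root}$, which does not depend on the input. On input $x$, we run the race on $\mathcal C$ with weights
$$w_x(z)=e^{-H(z-x)}/K.$$
Write $W_x$, $p_x$, $\Lambda_x$ and $P_x$ for the corresponding objects.

**Lemma 4.4 (Accuracy of the codebook).** *Fix $G\in\mathcal G$, $U$ and $x$. Then $\mathbb E|W_x-1|\le\beta$, and $|\mathbb E\,p_x(A)-\varphi(A-x)|\le\beta$ for every measurable $A$.*

**Finding the Shortlist.** Let $\mathrm{List}_v$ contain the points of $\mathcal C_v$ whose difference from the corresponding block of $Ux$ has energy at most $8a$. On $\mathcal G$,
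$$E_v\le8a\quad\Longrightarrow\quad E_{v0}+E_{v1}=2\sqrt{G_vE_v}\le8a.$$
Thus $\mathrm{List}_v\subseteq\mathrm{List}_{v0}\times\mathrm{List}_{v1}$, and the lists can be computed exactly from the leaves upwards. By (3), every list has the same expected size
$$KV(8a)\le K(8e)^a=\mathrm{poly}(d/\beta).$$

**Lemma 4.5 (Implementation).** *There is a deterministic algorithm $\mathsf{Shortlist}(R,x)$ that outputs either $\bot$ or a list of rounded labels, with a designated winner and selection probabilities. Its running time and the length of $R$ are polynomial in $d$, $1/\beta$ and the bit lengths of the inputs and outputs.*

*For uniform $R$ and any fixed $x,x'$, its two outputs can be coupled with the ideal races so that, except with probability $O(\beta)$, the rounded labels and winners agree and the selection rules are within $\beta$.*

**Theorem 4.6 (Correlated Gaussian sampling).** *For every $d$ and $\delta\in(0,\frac12]$ there is a deterministic algorithm $f(R,x)$, running in time polynomial in $d$, $1/\delta$ and the bit lengths, with the following property. For uniform $R$ and all fixed $x,x'$, the law of $f(R,x)$ is within $\delta$ of $N(x,I_d)$, and*
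$$\Pr_R[f(R,x)\ne f(R,x')]\le C\|x-x'\|+\delta.$$

*Proof.* Output the winner's label. By Lemma 4.5, we may analyse the ideal race at a cost of $O(\beta)$. The claim about the law follows from Lemmas 4.1(a), 4.4 and 4.2(b).

On $\mathcal G$, Lemma 4.4 gives $\Pr[W_x<\frac12]\le2\beta$. By Lemma 4.1(d) and (3), the winners therefore differ with probability at most
$$2\beta+2\,\mathbb E\int|\varphi(z-x)-\varphi(z-x')|\,dz\ \le\ 2\beta+2\,\mathbb E\,|\langle\nabla H(e),x-x'\rangle|.$$
The inequality comes from integrating $\nabla\varphi=-\varphi\nabla H$ along the segment from $x$ to $x'$. Lemma 4.3(a) finishes the proof. ∎

No sampler can do better by more than a constant factor and the additive term, since $N(x,I_d)$ and $N(x',I_d)$ are at distance $\Omega(\min\{1,\|x-x'\|\})$.

### 4.3 Main Protocol Description

The protocol $\Pi_{\mathtt{Gauss}}$ is as follows. Labels are multiplied by $\sigma$ before they are rounded.

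1. **Setup.** The string $\mathtt{pp}$ consists of a uniform string $R$ and independent reference strings for the commitment and the NIZK.
2. **Commit.** The curator commits to $X$, obtaining $\mathtt{com}$.
3. **Select.** It runs $\mathsf{Shortlist}(R,Q(X)/\sigma)$ and draws $y$ from the result using the selection probabilities. If the result is $\bot$, then $y=\bot$.
4. **Prove.** It publishes $\mathtt{com}$, $y$ and a NIZK proof of the statement "$\mathtt{com}$ opens to a valid dataset $X$ such that $y$ appears in $\mathsf{Shortlist}(R,Q(X)/\sigma)$".
5. **Verify.** The verifier checks the proof.

The proof says nothing about the curator's private coins.

**Theorem 4.7.** *Assume the commitments and NIZKs of Section 2.2. Let $Q$ be a polynomial-time query with values in $\mathbb R^d$ and sensitivity $\Delta$. Let $\epsilon,\lambda\in(0,1]$, and let $\delta\le1/(2d)$ be inverse polynomial in $\kappa$. If*
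$$\sigma\ \ge\ C\,\frac{\Delta\ln^{3/2}(1/\delta)}{\epsilon\lambda},$$
*then $\Pi_{\mathtt{Gauss}}$ runs in polynomial time and is $(\epsilon,\delta,\lambda)$-verifiable for $\mathcal M_\sigma$.*

*Moreover, $X\mapsto(R,y)$ is statistically $(\epsilon,\delta)$-DP. For each $X$, the shortlist contains a single output with probability at least $e^{-\lambda}-\delta$.*

*Proof.* Put $x=Q(X)/\sigma$. Lemma 4.5 gives the running time, and lets us analyse the ideal race at a cost of $O(\beta)$.

1. **Completeness:** The honest statement is always true. By Lemmas 4.1(a), 4.4 and 4.2(b), the selected label is within $O(\beta)$ of $N(x,I)$.

2. **Soundness:** By binding and NIZK soundness, an accepted $y$ lies in the shortlist for $X$, except with negligible probability. By Lemmas 4.1(b), 4.4 and 4.2(b), the shortlist meets a given set $A$ with probability at most $e^\lambda\Pr[\mathcal M_\sigma(X)\in A]+O(\beta)$. The claim about a single output also follows from Lemma 4.1(b).

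3. **Privacy:** Let $x'$ come from a neighbouring dataset. Put $\mu=\Delta/\sigma$ and $\tau=32\mu\sqrt a$. Since $\delta\le1/(2d)$, we have $a=O(\ln(1/\delta))$. The bound on $\sigma$ then gives $2\alpha\tau\le\epsilon$ and $\mu\le1/(8\sqrt a)$.

   Call $z$ *bad* if $|H(z-x)-H(z-x')|>\tau$. The bad set depends only on $G$ and $U$. By Lemmas 4.1(b), 4.4 and 4.3(b), the expected number of tickets in $\Lambda_x$ with a bad label is at most $2e^\lambda\beta$. The same holds for $\Lambda_{x'}$.

   When neither shortlist has a bad label, Lemma 4.1(c) applies. Both shortlists have expected size $e^\lambda\le e$, so
   $$\mathbb E\,\sup_A\big(P_x(A)-e^\epsilon P_{x'}(A)\big)=O(\beta).$$
   The left side depends only on the joint law of the two selection rules. By Lemma 4.5, the bound therefore also holds for the implemented rules, with the expectation taken over $R$. This is statistical $(\epsilon,O(\beta))$-DP of $(R,y)$.

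   Finally, simulate the NIZK and its reference string, and then replace $\mathtt{com}$ by a commitment to zeros. The resulting view is computationally indistinguishable from the real one, and it is a post-processing of $(R,y)$.

Taking the constant in $\beta=\delta/C$ large enough makes each $O(\beta)$ term at most $\delta$. ∎

## 5 Separation From Interactive Verifiable DP

With a coin toss after the commitment, standard zero-knowledge techniques verify the Gaussian mechanism with negligible soundness error and no extra noise. We show that this is impossible in our model.

**Theorem 5.1.** *There is a constant $c>0$ such that the following holds for all large $\kappa$. Let $\epsilon\le1$ and $\lambda\le1/200$, and let $\delta\le c(\epsilon\lambda)^5$ be inverse polynomial. Suppose $\mathcal M$ has a polynomial-time $(\epsilon,\delta,\lambda)$-verifiable protocol. Let $X_0,\dots,X_k$ be a chain of neighbouring datasets such that $\mathcal M(X_0)$ and $\mathcal M(X_k)$ are at distance at least $1/3$. Then*
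$$k\ge c\,\frac{\ln(1/\delta)}{\epsilon\lambda}.$$

*Proof.* We may assume $k\le\ln(1/\delta)/(\epsilon\lambda)$. Absorb negligible terms by doubling $\delta$ in Definition 1, and put $\gamma=\sqrt\delta$.

Draw $\mathtt{pp}$ and an honest output $y^\circ$ on $X_0$. Let $q_j$ be the probability, given these two values, that a fresh honest run on $X_j$ outputs $y^\circ$.

*Soundness keeps $q_j$ near 0 or 1.* Let $g$ be a pairwise independent hash function with one-bit output. A cheating curator makes $1+\lceil1/\gamma\rceil$ honest runs on $X_j$ and publishes one with $g(y)=1$ if it can. Let $\nu_j$ be the probability that the outputs of these runs are not all equal.

Apply soundness to $A=g^{-1}(1)$ and average over $g$. This gives $\frac12+\frac{\nu_j}4\le\frac{e^\lambda}2+2\delta$, so $\nu_j\le3\lambda$. If $q_j\in[\gamma,1-\gamma]$, then no output has probability above $1-\gamma$, and the runs disagree with probability at least $1/2$. Hence
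$$\Pr\big[q_j\in[\gamma,1-\gamma]\big]\le6\lambda.\tag{4}$$

*Accuracy forces $q_j$ to fall.* We have $\mathbb E[1-q_0]\le\nu_0\le3\lambda$. Completeness gives $\mathbb E[q_k]\le\frac23+4\delta$. By Markov's inequality and (4),
$$\Pr[q_0\le1-\gamma]\le12\lambda,\qquad\Pr[q_k\ge\gamma]\le0.7+6\lambda.$$
So with probability at least $0.2$, both $q_0>1-\gamma$ and $q_k<\gamma$.

*Privacy makes the fall slow.* Call step $j$ *steep* if $q_j\ge\gamma$ and $q_{j+1}\le e^{-3\epsilon}q_j$. Given $(\mathtt{pp},y)$, a distinguisher draws $y^\circ$ and estimates $q_j$ and $q_{j+1}$ from polynomially many honest runs. Up to negligible error, it can raise a flag whenever the step is steep, and only when $q_j\ge\gamma/2$ and $q_{j+1}\le e^{-2\epsilon}q_j$. It accepts if the flag is raised and $y=y^\circ$. Privacy gives
$$\mathbb E[q_j\mathbf 1_{\rm flag}]\le e^\epsilon\,\mathbb E[q_{j+1}\mathbf 1_{\rm flag}]+2\delta\le e^{-\epsilon}\,\mathbb E[q_j\mathbf 1_{\rm flag}]+3\delta.$$
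Thus step $j$ is steep with probability $O(\delta/(\epsilon\gamma))$. By the bounds on $k$ and $\delta$, some step is steep with probability at most $0.1$.

With probability at least $0.1$, the sequence therefore crosses $[\gamma,1-\gamma]$ with no steep step. In that event at least $\frac1{3\epsilon}\ln\frac{1-\gamma}\gamma-1$ of its terms lie in the interval. By (4), the expected number of such terms is at most $6\lambda(k+1)$. The theorem follows. ∎

For $d$ counting queries on sufficiently many rows, change $k=\lceil\sigma/\Delta\rceil$ all-zero rows into all-one rows. This moves $\mathcal M_\sigma$ by more than $1/3$, so
$$\sigma=\Omega\big(\Delta\ln(1/\delta)/(\epsilon\lambda)\big).$$
In the parameter range of Theorem 5.1, Theorem 4.7 is therefore optimal up to a factor $O(\sqrt{\ln(1/\delta)})$.

## 6 Performance

The curator's main costs are filtering pairs of list entries and proving that it did so. Each internal node has at most $K^2(8e)^{2a}$ pairs in expectation. With our constants, this is a polynomial in $d/\delta$ of degree above fifty. The protocol is a feasibility result, and we have not implemented it.

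Selecting the output needs private coins only when the shortlist has several entries. This happens with probability at most $\lambda+\delta$.

## 7 Related Work

**Verifiable DP.** Biswas and Cormode [BC22] verify binomial noise, and Bell, Goldwasser, Kim and Watson [BGKW24] develop a general notion of certified mechanisms. Both use coins supplied after the curator commits. In return, they obtain negligible soundness error and add no extra noise.

**Public Randomness in DP.** Liu et al. [LCÖL24] use a softened Poisson race to compress DP mechanisms. Their running time is in general exponential in the dimension, and they do not consider a cheating encoder. Canonne, Su and Vadhan [CSV25] and Kalinin and Pagh [KP26] use shifted grids to reduce the randomness that an honest curator needs.

**Stable Rounding.** Kindler, O'Donnell, Rao and Wigderson [KORW08] give a rounding scheme with disagreement probability $O(\|x-x'\|)$, which is not efficient. Rounding each coordinate separately is efficient but loses a factor $\sqrt d$. Hopkins, Impagliazzo, Kane, Liu and Ye [HIKLY24] tie this gap to replicable statistics. To our knowledge, Theorem 4.6 is the first polynomial-time scheme with no loss in the dimension.

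As an application, take $N$ samples from a distribution with covariance at most $I_d$. Apply Theorem 4.6 to their average, at scale $\sigma=c\eta/\sqrt d$. Two independent averages differ by at most $\sqrt{2d/N}$ in expectation. So $N=O(d^2/(\eta^2\rho^2))$ samples give, in polynomial time, an estimate of the mean that has error at most $\eta$ with probability $0.9$. On fresh data with the same $R$, the estimate is reproduced exactly with probability $1-\rho$.

**Techniques.** The integral in Lemma 4.2(b) is the classical representation of the Laplace law as a Gaussian scale mixture [AM74]. The densities $\varphi_v$ are weighted versions of the $L_p$-nested distributions of Sinz and Bethge [SB10], for which independence of the splits is known. Merging and filtering lists along a tree follows Wagner [Wag02]. The new step is to double the exponent at each level, which keeps the lists short and the density smooth while still averaging to a Gaussian.

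## 8 Concluding Remarks

For data independent of a public string, Gaussian noise can be verified from a single message even when the curator chooses all of its own coins. Three questions remain.

- Can the running time be made polynomial in $\log(1/\delta)$, and small enough for practice?
- Is the correct power of $\log(1/\delta)$ in the noise $1$ or $3/2$?
- What can be guaranteed when some clients choose their inputs after seeing the public string?

## A Deferred Proofs

### A.1 Proof of Lemma 4.3

Work in rotated coordinates. Then $e\sim\varphi_{\rm root}$, and $\omega$ has a uniform direction independent of $(G,e)$. By Lemma 4.2(b), each leaf energy is marginally $\mathrm{Gamma}(a)$.

Give the two edges below a node $v$ the weights $2B_v$ and $2(1-B_v)$. Let $M_{v,u}$ be the product of the weights on the path from $v$ down to $u$, with $M_{v,v}=1$. If $v$ has height $j$, then for each $k\le j$,
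$$\sum_{u\text{ of height }k\text{ under }v}M_{v,u}=2^{j-k}.\tag{5}$$
The variable $\xi=2B_v-1$ is symmetric, and $\xi^2\sim\mathrm{Beta}(\frac12,a)$. Its even moments are therefore at most those of $N(0,1/(2a))$. In particular,
$$\mathbb E(1+\xi)^4\le1+4/a,\qquad\mathbb E\,e^{a\xi^2/2}\le\sqrt2.\tag{6}$$

**Part (a).** By the chain rule, $\partial\ln E_{\rm root}/\partial\ln E_i=M_{{\rm root},i}$ for each leaf $i$. So
$$\|\nabla E_{\rm root}\|^2=\sum_i2E_{\rm root}^2M_{{\rm root},i}^2/E_i.$$
The variables $E_{\rm root}$ and $M_{{\rm root},i}$ are independent, and
$$\mathbb EE_{\rm root}^4=O(a^4),\qquad\mathbb EM_{{\rm root},i}^4\le(1+4/a)^h\le e^4,\qquad\mathbb EE_i^{-2}=O(a^{-2}).$$
By Cauchy–Schwarz, each summand has expectation $O(a)$. Hence $\mathbb E\|\nabla E_{\rm root}\|^2=O(D)$. Averaging over the direction of $\omega$ proves (a).

**Part (b).** For $v$ of height $j$, let $Y_v=2^{-j}\sum_iM_{v,i}^2$, summed over the leaves under $v$. Then
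$$Y_v=2B_v^2\,Y_{v0}+2(1-B_v)^2\,Y_{v1},$$
and the two coefficients add up to $1+\xi^2$. Convexity, independence and (6) give $\mathbb EY_v^{a/2}\le2^{j/2}$ by induction. So $\Pr[Y_v>4]\le2^{j/2-a}\le e^{-a/6}$.

Write $\omega=\rho g$, where $g$ is an independent standard Gaussian vector and $\rho=\|\omega\|/\|g\|$. Put $\zeta_i=\langle e_i,g_i\rangle/E_i$. Given $(G,e)$, the $\zeta_i$ are independent centred Gaussians with variances $2/E_i$. Consider these events:

1. $E_{\rm root}$, every $E_i$ and every $\|g_i\|^2/2$ lie in $[a/2,2a]$.
2. $Y_v\le4$ for every node $v$.
3. $|\sum_iM_{v,i}\zeta_i|\le4\cdot2^{j/2}$ for every node $v$, where $j$ is its height.

When all $E_i\ge a/2$ and $Y_v\le4$, the sum in event 3 has conditional variance at most $16\cdot2^j/a$. It then violates its bound with probability at most $2e^{-a/2}$. By (1), (2) and a union bound, all three events hold except with probability $12\cdot2^he^{-a/6}\le\beta$. Assume that they hold. Then $\|g\|^2\ge a2^h$, so
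$$\rho\,2^{h/2}\le\mu/\sqrt a\le1/(8a).\tag{7}$$

Let $L_v=\ln E_v(e+\omega)-\ln E_v(e)$. At a leaf,
$$L_i=\ln\Big(1+\rho\zeta_i+\frac{\rho^2\|g_i\|^2}{2E_i}\Big)=\rho\zeta_i+r_i,\qquad|r_i|\le4\rho^2+(5\rho)^2\le32\rho^2.$$
At an internal node,
$$L_v=2\ln\big(B_ve^{L_{v0}}+(1-B_v)e^{L_{v1}}\big)=2B_vL_{v0}+2(1-B_v)L_{v1}+r_v.$$
Jensen's inequality and Hoeffding's lemma give $0\le r_v\le(L_{v0}-L_{v1})^2/4$.

We show by induction on the height $j$ that $|L_v|\le8\rho\,2^{j/2}$. The bound at smaller heights, together with the leaf estimate, gives $|r_u|\le32\rho^22^k$ for every $u$ of height $k\le j$. Unrolling the recursion and using (5),
$$|L_v|\le\rho\Big|\sum_iM_{v,i}\zeta_i\Big|+\sum_uM_{v,u}|r_u|\le4\rho\,2^{j/2}+32(j+1)\rho^22^j\le8\rho\,2^{j/2}.$$
The last step uses (7) and $j+1\le a$.

At the root, $|L_{\rm root}|\le8\mu/\sqrt a\le1$. The energy therefore changes by at most $2a\cdot2|L_{\rm root}|\le32\mu\sqrt a$. ∎

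### A.2 Proof of Lemma 4.4

Measure energies relative to $Ux$. Let $N_v(t)$ be $1/K$ times the number of points of $\mathcal C_v$ with energy at most $t$. By (3), $\mathbb EN_v(t)=V(t)$.

Put $b=4^{-a}$, $\theta_0=2^{a-1}/\sqrt K$ and $\theta_j=3\theta_{j-1}+\theta_0$. We claim that at height $j$,
$$\mathbb E|N_v(t)-V(t)|\le\theta_j\,(V(t)+b)\qquad\text{for all }t\ge0.\tag{8}$$
At a leaf the count is Poisson, so the left side is at most $\sqrt{V(t)/K}\le\theta_0(V(t)+b)$.

At an internal node, let $S=2\sqrt{G_vt}$. Given the children's sets, $KN_v(t)$ is binomial, and the conditional mean of $N_v(t)$ is
$$\bar N=c_v\int_0^SN_{v0}(S-s)\,dN_{v1}(s).$$
As at a leaf, $\mathbb E|N_v(t)-\bar N|\le\sqrt{V(t)/K}\le\theta_0(V(t)+b)$. We also have
$$V(t)=c_v\frac{S^{2a}}{(2a)!}=c_v\int_0^SV(S-s)\,dV(s).$$
Since convolution is symmetric,
$$\bar N-V(t)=c_v\int_0^S(N_{v0}-V)(S-s)\,dN_{v1}(s)+c_v\int_0^S(N_{v1}-V)(S-s)\,dV(s).$$
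The children's sets are independent. By induction, each of the two terms has expected absolute value at most $\theta_{j-1}\big(V(t)+b\,c_vV(S)\big)$. Because $c_v\le1$,
$$(c_vV(S))^2=c_v\binom{2a}aV(t)\le V(t)/b.$$
Hence $b\,c_vV(S)\le\sqrt{bV(t)}\le(V(t)+b)/2$. The two terms together contribute at most $3\theta_{j-1}(V(t)+b)$, which proves (8).

Now $W_x=\int_0^\infty N_{\rm root}(t)e^{-t}dt$ and $\int_0^\infty V(t)e^{-t}dt=1$. So
$$\mathbb E|W_x-1|\le2\theta_h\le3^{h+1}\theta_0\le\beta.$$
Finally, $|p_x(A)-w_x(A)|=p_x(A)\,|1-W_x|$, and $\mathbb E\,w_x(A)=\varphi(A-x)$ by (3). ∎

### A.3 Proof of Lemma 4.5

**Exact computation.** First allow exact arithmetic and a table of independent random values. The table specifies $G$, $U$, the Poisson points in each unit cube of each leaf space, one uniform variable for each pair to be filtered, and the tickets. A leaf point is named by its cube and its index in that cube. Other points are named by tuples of leaf names, so names do not depend on $x$.

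A leaf list lies in a ball of radius $4\sqrt a$ in $\mathbb R^{2a}$. This ball meets $2^{O(a)}$ unit cubes, which can be enumerated one coordinate at a time. An internal node examines $(KV(8a))^2$ pairs in expectation, because its children's lists are independent.

Run the race on the root list. By Lemmas 4.1(b), 4.4 and 4.2(a), and by (1), the ideal shortlist has a label of energy above $8a$ with probability $O(\beta)$. Outside that event, the two shortlists are equal.

The expected work is $\mathrm{poly}(d/\beta)$. Return $\bot$ if the work exceeds $1/\beta$ times this bound, or if the root list is empty. By Markov's inequality, the time limit adds at most $\beta$ to the failure probability.

**Finite precision.** Except with probability $\beta$, all variates used, and the reciprocals of all divisors and arguments of logarithms, have magnitude at most $2^{\rm poly}$. Polynomially many bits then suffice to compute every quantity to within $2^{-P}$, for any chosen polynomial $P$.

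Rounding can change the result only at a near-tie of one of four kinds:

- a uniform variable against a sampling or filtering threshold;
- an energy against $8a$;
- a score against the winner's score or against the cutoff;
- an output coordinate against a boundary of the grid.

For each kind, the expected number of comparisons within $2^{-P}$ of a tie is at most $2^{{\rm poly}-P}$, where the polynomial does not depend on $P$. This follows, in order, from uniformity, from (3) with Lemma 4.2(a), from the Poisson law of the ticket times, and from (3) with Lemma 4.2(b). A large enough $P$ makes the total at most $\beta$. It also puts the computed selection rule within $\beta$ of the exact one.

**A short public string.** The algorithm now reads at most $t$ table entries, where $t$ and the lengths of all names and entries are polynomial. Let $R$ describe a $2t$-wise independent function, and use that function as the table. Two executions make at most $2t$ adaptive queries in total. Their outputs therefore have the same joint law as with a fully random table. ∎
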